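\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\newcommand{\eps}{\varepsilon}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\rv}[1]{\boldsymbol{#1}}
\newcommand{\bl}{\rv{\lambda}}
\newcommand{\ml}{\overline{\lambda}}
\newcommand{\SW}{\mathrm{SW}}
\newcommand{\dTV}{\mathrm{d}_{\mathrm{TV}}}
\newcommand{\dHel}{\mathrm{d}_{\mathrm{H}}}
\newcommand{\dKL}{\mathrm{d}_{\mathrm{KL}}}
\newcommand{\dchi}{\mathrm{d}_{\chi^2}}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\sort}{sort}

\title{A recalibrated Keyl--Werner algorithm is optimal\\
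in $\chi^2$-divergence and at every confidence level}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We show that $O(d^2\min\{(\eps\log d)^{-2},(\eps\log d)^{-4}\})$ copies of a
$d$-dimensional state suffice to estimate its spectrum to $\chi^2$-divergence
$\eps^2$ with failure probability $\exp(-d^{1.99})$. This number of copies was
previously known to suffice for total variation distance $\eps$ and constant
failure probability, where it is already necessary. More generally, we find the
copy complexity of spectrum estimation up to constant factors, jointly in the
dimension, the error and the failure probability, for total variation distance,
Hellinger distance, KL divergence and $\chi^2$-divergence.

The algorithm looks for the spectrum whose expected Young diagram is closest to
the measured one. Our main tool is a stability theorem for this inverse problem,
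which yields a relative error bound for the eigenvalues.
\end{abstract}

\tableofcontents

\section{Introduction}

The standard way to estimate the spectrum $\alpha=(\alpha_1\ge\dots\ge\alpha_d)$
of a mixed state $\rho$ goes back to Alicki, Rudnicki and Sadowski~\cite{ARS88}
and to Keyl and Werner~\cite{KW01}. One measures a Young diagram $\bl$ from
$\rho^{\otimes n}$ and reports $\bl/n$. O'Donnell and Wright~\cite{OW16,OW17}
proved that $n=O(d^2/\eps^2)$ copies give error $\eps$, in total variation
distance and also in stronger distances such as Hellinger distance.

In 2026, Pelecanos, Spilecki, Tang and Wright~\cite{PSTW26} broke the $d^2$
barrier. Their main theorem achieves total variation error $\eps$ with
probability $0.99$ from $O(d^2(\log\log d)^2/(\eps^4\log^2 d))$ copies. Bakshi,
Singh and Tan~\cite{BST26} lowered this to
\begin{equation}\label{eq:BST}
O\Big(d^2\min\Big\{\frac1{(\eps\log d)^2},\frac1{(\eps\log d)^4}\Big\}\Big).
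\end{equation}
On the other side, Fanizza, O'Donnell and Wadhwa~\cite{FOW26} proved that
$d^{2-o(1)}$ copies are needed, and Wang~\cite{Wan26} proved a lower bound that
matches~\eqref{eq:BST}.

These works settle the problem for total variation distance at constant
confidence. The algorithms that use $d^2/\eps^2$ copies promise more: they work
in stronger distances, and they can be made to fail with exponentially small
probability. \emph{Must one give up these guarantees to save copies?}

\subsection{Spectrum estimation in stronger distances and at every confidence}

We show that the savings survive, and we determine how far. For sorted
probability vectors $\alpha,q$, write
\[
\dHel^2(\alpha,q)=\sum_i(\sqrt{\alpha_i}-\sqrt{q_i})^2,\quad
\dKL(\alpha,q)=\sum_i\alpha_i\log\frac{\alpha_i}{q_i},\quad
\dchi(\alpha,q)=\sum_i\frac{(\alpha_i-q_i)^2}{q_i}.
\]
Then $\dTV^2\le\dHel^2\le\dKL\le\dchi$. For a failure probability $\delta$, set
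\begin{equation}\label{eq:N}
\ell=\log\frac1\delta,\qquad L=\log\Big(\ee+\frac{d^2}{\ell}\Big),\qquad
N=d^2\min\Big\{\frac1{(\eps L)^2},\frac1{(\eps L)^4}\Big\}.
\end{equation}

\begin{theorem}\label{thm:main}
Let $d\ge2$, $0<\eps\le1$ and $0<\delta\le1/3$. Let $(\mathrm{dist},\kappa)$ be
one of
\[
(\dTV^2,\,1),\qquad(\dHel^2,\,1),\qquad(\dKL,\,\log\log(8d)),\qquad
\big(\dchi,\,\sqrt{\log(8d)}\big).
\]
There is an algorithm that, for every $d$-dimensional state with spectrum
$\alpha$, outputs a sorted probability vector $\widehat{\rv\alpha}$ with
$\mathrm{dist}(\alpha,\widehat{\rv\alpha})\le\eps^2$ with probability at least
$1-\delta$, using
\[
n=O\Big(N+\frac{\kappa\log(1/\delta)}{\eps^2}\Big)
\]
copies. Conversely, there is a universal $\eps_0>0$ such that for
$\eps\le\eps_0$, every algorithm with this guarantee needs
$\Omega(N+\kappa\log(1/\delta)/\eps^2)$ copies.
\end{theorem}

Taking $\ell=d^{2-\gamma}$ strengthens the theorems of~\cite{PSTW26}
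and~\cite{BST26} in both distance and confidence.

\begin{corollary}\label{cor:main}
For every fixed $0<\gamma<1$, the number of copies in~\eqref{eq:BST} suffices
to obtain $\dchi(\alpha,\widehat{\rv\alpha})\le\eps^2$ with probability at least
$1-\exp(-d^{2-\gamma})$.
\end{corollary}

If $\rho$ is promised to have rank at most $r\geq 2$, then $d$ can be replaced
by $r$, because the law of $\bl$ depends only on the nonzero eigenvalues.

\paragraph{Comparison with earlier bounds.}
For total variation distance and constant $\delta$, Theorem~\ref{thm:main}
recovers the tight result of~\cite{BST26,Wan26}. To reach Hellinger error $\eps$
from that result, one has to replace $\eps$ by about $\eps^2$
in~\eqref{eq:BST}. This gains nothing over Keyl--Werner once $\eps\le1/\log d$,
whereas we gain a factor of $\log^2d$ throughout that range. In
$\chi^2$-divergence, we know of no earlier $o(d^2)$ bound even for constant
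$\eps$. (The divergence bounds of~\cite{OW17} put the true spectrum in the second
argument. We put it in the first, as is done for tomography in~\cite{PSTW26}.)

Amplifying~\eqref{eq:BST} by repetition multiplies it by $\ell$. Full tomography
takes $O((d^2+\ell)/\eps^2)$ copies~\cite{PSTW25}, so repetition loses the
advantage by the time $\ell=\log^4d$. Theorem~\ref{thm:main} shows that, in total
variation and Hellinger distance, an unbounded advantage persists exactly as long
as $\ell=o(d^2)$. For instance, at constant $\eps$ and $\ell=d^2/\log d$, the
complexity is $\Theta(d^2/(\log\log d)^4)$.

\paragraph{The classical analogue.}
When one learns an unsorted distribution in KL or $\chi^2$-divergence, high
confidence is known to carry an extra cost, which is minimized by smoothing the
estimate in a way that depends on $\delta$~\cite{Mou25,HOE25,Lou25}. The factor
$\kappa$ is the counterpart of that cost for sorted vectors.
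Sections~\ref{sec:pad} and~\ref{sec:additive} adapt the smoothing and
unseen-mass arguments of that literature.

\subsection{A relative error bound for eigenvalues}

The upper bound comes from a guarantee on the square roots of the eigenvalues.
An error of $\Delta$ in $\sqrt{\alpha_i}$ means an error of at most
$2\Delta\sqrt{\alpha_i}+\Delta^2$ in $\alpha_i$. So this is a relative error
bound, in the spirit of the tomography bound of~\cite{PSTW26}.

\begin{theorem}[Relative error bound]\label{thm:tool}
There are a universal constant $C$ and an algorithm, depending only on $n$ and
$d$, with the following property. Let $0<\eps\le1$, $0<\delta\le1/3$ and
$n\ge C(N+\ell/\eps^2)$. With probability at least $1-\delta$, the output
$\rv\beta$ satisfies $|\sqrt{\alpha_i}-\sqrt{\rv\beta_i}|\le e_i+f_i$ for all
$i$, for some $e_i,f_i\ge0$ with
\[
\sum_ie_i^4\le\frac{\eps^4}{d},\qquad
\sum_if_i^2\le\frac{128\,(d+\log(2/\delta))}{n}.
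\]
\end{theorem}

The vector $f$ is as small as the error one would make if the eigenbasis were
known. The vector $e$ is the price of not knowing it. The fourth-moment bound
says that this price is spread evenly over the spectrum, at about $\eps/\sqrt d$
per coordinate, and this evenness is what $\chi^2$-divergence requires.

\subsection{Open problems}

\paragraph{Running time.}
Our estimator solves a nonconvex minimization over the simplex, and we make no
claim about its running time. Can Theorem~\ref{thm:main} be achieved in time
polynomial in $n$?

\paragraph{Truncated spectra.}
The top $k$ eigenvalues can be learned in total variation distance from
$O(k^2/\eps^2)$ copies, whatever the dimension~\cite{OW16}. Our proof uses $d$ in
several places and does not improve that bound.

\section{Technical overview}

This section is informal, and the proofs do not depend on it.

\paragraph{Recalibration.}
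The Keyl--Werner estimate is inaccurate mainly because it is biased. Repulsion
between rows can move each $\sqrt{\bl_i}$ by about $\sqrt d$, while a typical row
fluctuates much less. We therefore choose the spectrum whose \emph{expected}
diagram best fits $\bl$. Ledoit and Wolf~\cite{LW15} estimate covariance spectra
by a similar inversion. There is no bucketing and no moment estimation. The
failure probability enters through one concentration inequality, which we derive
from Schur log-concavity~\cite{LPP07}; see~\cite{BKM24} for earlier work on the
log-concavity of Schur measures.

\paragraph{Stability.}
It remains to show that spectra with close expected diagrams are close.
Biane~\cite{Bia01} described the limit shape of $\bl$ through free probability,
using Kerov's transition measure~\cite{Ker93}. We prove a finite version of this
description for an arbitrary spectrum. The proof removes boxes at random and
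follows a characteristic curve, as Huang and Landon~\cite{HL19} do for Dyson
Brownian motion. It follows that the diagram determines the empirical
distribution of the numbers $\pm\sqrt{n\alpha_i}$, blurred by Cauchy noise of
width about $\min\{\sqrt d,n^{1/4}\}$. The two terms in this minimum give the two
terms in $N$.

The idea of reducing free deconvolution to Cauchy deconvolution is due to
Arizmendi, Tarrago and Vargas~\cite{ATV20}; see also~\cite{Tar20}. Classical
deconvolution with a band-limited kernel, as in~\cite{DM13}, then sharpens the
resolution by a factor of $L$. This locates the eigenvalues that have many close
neighbors. Almost all other eigenvalues feel little repulsion, so their rows are
accurate to begin with.

\paragraph{The lower bound.}
Wang~\cite{Wan26} hides moment-matched random eigenvalues in Haar-random
directions. Priors with independent eigenvalues overlap with probability
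$\exp(-\widetilde O(d))$ or more in general, which is too much when $\ell$ is
near $d^2$. We use two \emph{fixed} spectra instead. We show that their
log-likelihood ratio is a Lipschitz function of a random word, and we use the
random priors only to compare its two expectations.

\section{Preliminaries}

\subsection{Notation}
Random variables are in boldface and logarithms are natural. The symbols
$\lesssim$, $\gtrsim$, $\asymp$ and $O(\cdot)$ hide universal constants.
``Sorted'' means nonincreasing. For $A\in\R^d_{\ge0}$, let $|A|=\sum_iA_i$.
Diagrams have at most $d$ rows unless stated otherwise. We write
$\lambda^+_i=\lambda_i+d-i$, and $\square_i$ is the $i$-th unit vector. For
$x,y\in\R^d_{\ge0}$, define the metric
\[
D(x,y)=\Big(\sum_i\big(\sqrt{x_i+d}-\sqrt{y_i+d}\big)^2\Big)^{1/2}.
\]

\subsection{Random Young diagrams}
See~\cite{OW17,Mac95} for background. Weak Schur sampling on $\rho^{\otimes n}$
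returns $\lambda$ with probability $\dim(\lambda)s_\lambda(\alpha)$, where
$s_\lambda$ is the Schur polynomial. Call this law $\SW^n(\alpha)$. If the number
of copies is Poisson with mean $t$, and $A=t\alpha$, the law becomes
\begin{equation}\label{eq:law}
P_A(\lambda)=\ee^{-|A|}\pi(\lambda)s_\lambda(A),\qquad
\pi(\lambda):=\frac{\dim\lambda}{|\lambda|!}
=\frac{\prod_{i<j}(\lambda_i^+-\lambda_j^+)}{\prod_i\lambda_i^+!}
=s_\lambda(1^d)\prod_i\frac{(d-i)!}{\lambda_i^+!}.
\end{equation}
This law is symmetric in $A$. We write $\ml(A)\in\R^d$ for its mean.

Equivalently, place copies of each letter $i\in[d]$ on $[0,1]$ by independent
Poisson processes of rates $A_i$. Then $P_A$ is the law of the RSK shape of the
resulting word. By Greene's theorem, $\lambda_1+\dots+\lambda_k$ is the largest
size of a union of $k$ weakly increasing subsequences of that word.

\begin{fact}[Removing a box]\label{fact:down}
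Let $\nu_i(\lambda)=\pi(\lambda-\square_i)/\pi(\lambda)$, taken to be $0$ if
$\lambda-\square_i$ is not a diagram. Then $\sum_i\nu_i=|\lambda|$. By Pieri's
rule, removing $\square_i$ with probability $\nu_i/|\lambda|$ maps
$\SW^n(\alpha)$ to $\SW^{n-1}(\alpha)$.
\end{fact}

\begin{fact}[Adding a letter]\label{fact:up}
For $x\ge0$, move from $\lambda$ to $\mu$ with probability
$\ee^{-x}x^{|\mu|-|\lambda|}\pi(\mu)/\pi(\lambda)$ whenever
$\mu_1\ge\lambda_1\ge\mu_2\ge\dots\ge\lambda_d\ge\mu_{d+1}$. This is a Markov
kernel by the skew Cauchy identity. By the branching rule, it maps $P_A$ to
$P_{(A,x)}$ for every $A$.
\end{fact}

The next fact is \cite[Theorem 1.13]{OW17}, averaged over a Poisson number of
copies.

\begin{fact}[O'Donnell--Wright]\label{fact:excess}
If $A$ is sorted and $A_k>A_{k+1}$, then
$\sum_{i\le k}(\ml_i(A)-A_i)\le\sum_{i\le k<j}A_j/(A_i-A_j)$.
\end{fact}

\begin{fact}[Lam--Postnikov--Pylyavskyy~\cite{LPP07}]\label{fact:LPP}
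With coordinatewise rounding,
$s_{\lfloor(\lambda+\mu)/2\rfloor}s_{\lceil(\lambda+\mu)/2\rceil}-s_\lambda s_\mu$
is a nonnegative combination of Schur polynomials. In particular, it is
nonnegative on $\R^d_{\ge0}$.
\end{fact}

\begin{fact}[Harish-Chandra--Itzykson--Zuber~\cite{IZ80}]\label{fact:HCIZ}
Let $I(x,y)=\E\exp\tr(\diag(x)\rv U\diag(y)\rv U^\dagger)$, where $\rv U$ is a
Haar-random $d\times d$ unitary. For $A$ with positive entries,
\[
I(x,y)=\sum_\lambda\pi(\lambda)\frac{s_\lambda(x)s_\lambda(y)}{s_\lambda(1^d)},
\qquad
\frac{s_\lambda(A)}{s_\lambda(1^d)}=\frac{I(\log A,\lambda^+)}{I(\log A,\varnothing^+)}.
\]
\end{fact}

\subsection{Kerov's generating function}
Put $c_i=\lambda_i-i$. For $\im z>0$, define
\begin{equation}\label{eq:F}
F_\lambda(z)=z\prod_{(i,j)\in\lambda}\Big(1-\frac1{(z-j+i)^2}\Big)
=(z+d)\prod_{i=1}^d\Big(1-\frac1{z-c_i}\Big)
=z-\sum_{i=1}^d\frac{\nu_i(\lambda)}{z-c_i}.
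\end{equation}
The second expression comes from telescoping along rows. The third is its partial
fraction expansion, with the residues identified by~\eqref{eq:law}. Taking
imaginary parts gives
\begin{equation}\label{eq:V}
V_\lambda(z):=\sum_i\frac{\nu_i(\lambda)}{|z-c_i|^2}=\frac{\im F_\lambda(z)}{\im z}-1.
\end{equation}

\section{Concentration and stability of Young diagrams}\label{sec:stab}

Throughout this section, $A,B\in\R^d_{\ge0}$ are sorted, and $a_i=\sqrt{A_i}$,
$b_i=\sqrt{B_i}$. We first bound the fluctuations and the bias of a diagram. We
then show that the map $A\mapsto\ml(A)$ can be stably inverted.

\subsection{Fluctuations and bias}

\begin{lemma}[Concentration]\label{lem:conc}
If $\bl\sim P_A$ and $x\ge0$, then
$\Pr[D(\bl,\ml(A))>4\sqrt{d+x}\,]\le\ee^{-x}$.
\end{lemma}

\begin{proof}
For integers $0\le p<q$ and $k=\lfloor(q-p)/2\rfloor$, we have
\[
\frac{(p+k)!\,(q-k)!}{p!\,q!}=\prod_{j=1}^k\Big(1-\frac{q-p-k}{q-k+j}\Big)
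\le\exp\Big(-\frac{(q-p)^2-1}{4q}\Big)
\le\exp\Big(\frac{1-(\sqrt q-\sqrt p)^2}4\Big).
\]
The final bound also holds when $p=q$. Let $\mu$ maximize $P_A$. We apply this
bound to each pair $\{\lambda_i^+,\mu_i^+\}$, and we apply Fact~\ref{fact:LPP} at
both $A$ and $1^d$. Increasing $p$ and $q$ by the same amount only decreases
$|\sqrt q-\sqrt p|$, so~\eqref{eq:law} gives
\[
P_A(\lambda)P_A(\mu)\le\ee^{(d-D(\lambda,\mu)^2)/4}\,
P_A\big(\lfloor\tfrac{\lambda+\mu}2\rfloor\big)\,
P_A\big(\lceil\tfrac{\lambda+\mu}2\rceil\big).
\]
The last factor is at most $P_A(\mu)$, and the map
$\lambda\mapsto\lfloor(\lambda+\mu)/2\rfloor$ is at most $2^d$-to-one. Summing
over $\lambda$, we get
$\E\exp(D(\bl,\mu)^2/4)\le(2\ee^{1/4})^d\le\ee^d$. Hence
$D(\bl,\mu)\le2\sqrt{d+x}$ except with probability $\ee^{-x}$. The function
$D(\cdot,\mu)^2$ is convex, so Jensen's inequality gives
$D(\ml(A),\mu)^2\le\E D(\bl,\mu)^2\le4d$. The triangle inequality finishes the
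proof.
\end{proof}

The next lemma is a local version of the row bounds in~\cite[Theorem 1.4]{OW17}.

\begin{lemma}[Bias]\label{lem:bias}
For $h>0$, let $\psi_a(k)=\sum_j(h+|a_k-a_j|)^{-1}$. Then
$\big|\sqrt{\ml_k(A)}-a_k\big|\le h+\psi_a(k)$. In particular, taking
$h=\sqrt d$, the left side is at most $2\sqrt d$.
\end{lemma}

\begin{proof}
Write $\psi=\psi_a(k)$. For the upper bound, let $w=(a_k+h)^2$. By the
interlacing in Fact~\ref{fact:up}, the symmetry of $P_A$, and
Fact~\ref{fact:excess},
\[
\ml_k(A)\le\ml_1(A_k,\dots,A_d)\le\ml_1(w,A_k,\dots,A_d)
\le w+\sum_{j\ge k}\frac{A_j}{w-A_j}\le w+\sqrt w\,\psi\le(\sqrt w+\psi)^2.
\]
For the lower bound we may assume $a_k>h+\psi$. Let $w=(a_k-h)^2$. The same
facts, together with $|\ml(\cdot)|=|\cdot|$, give
\[
\ml_k(A)\ge\ml_k(A_1,\dots,A_k)\ge\ml_{k+1}(A_1,\dots,A_k,w)
\ge w-\sum_{j\le k}\frac{w}{A_j-w}\ge w-\sqrt w\,\psi\ge(\sqrt w-\psi)^2.\qedhere
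\]
\end{proof}

\subsection{The stability theorem}

\begin{theorem}[Stability]\label{thm:stab}
Suppose that $|A|=|B|=t$ and $D(\ml(A),\ml(B))\le s$, where $s\ge\sqrt d$. Put
$L_s=\log(\ee+d/s)$ and $\sigma=4\min\{\sqrt d,t^{1/4}\}$, and assume
$t\ge d^2/L_s^4$. Then $|a_i-b_i|\le e_i+f_i$ for some $e_i,f_i\ge0$ with
\[
\sum_ie_i^4\lesssim d\,(\sigma/L_s)^4,\qquad\sum_if_i^2\le s^2.
\]
\end{theorem}

The proof uses two lemmas, which we prove in Section~\ref{sec:deferred}. Define
$g_A(w)=\sum_iA_i/(w-A_i)$.

\begin{lemma}[Local law]\label{lem:local}
Let $C_0=10^4$. Suppose that $y=\im w>0$, that $y^2\ge C_0|w|$, and that
$\theta:=\sum_iA_i/|w-A_i|^2\le1/16$. If $\bl\sim P_A$, then with probability at
least $7/8$,
\[
\big|F_{\bl}(w+g_A(w))-w\big|\le C_0|w|/y.
\]
\end{lemma}

\begin{lemma}[Nearby diagrams]\label{lem:compare}
If $\im z\ge2$, then $F_\lambda(z)=F_\mu(z)\ee^{\Delta}$ for a complex number
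$\Delta$ with
\[
|\Delta|\lesssim\sqrt d\,D(\lambda,\mu)\,\frac{\sqrt{|z|+d}}{(\im z)^2}.
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:stab}]
Set
\[
f_i=\Big|\sqrt{\ml_i(A)+d}-\sqrt{\ml_i(B)+d}\Big|,\qquad
e_i=\max\{|a_i-b_i|-f_i,\,0\}.
\]
Then $\sum_if_i^2\le s^2$. Since $0\le\sqrt{x+d}-\sqrt x\le\sqrt d$,
Lemma~\ref{lem:bias} gives
\begin{equation}\label{eq:crude}
e_i\le5\sqrt d\quad\text{for all }i.
\end{equation}
By assumption, $4\sqrt d/L_s\le\sigma\le4\sqrt d$. Let $M=(d/s)^{1/8}$. If $M$ is
below any fixed constant, then $L_s\asymp1$ and \eqref{eq:crude} proves the
theorem. So we assume that $M$ exceeds a large universal constant. Then
\[
L_s\asymp\log M,\qquad d\ge M^{16},\qquad\sqrt d/M\le\sigma\le M\sqrt d.
\]

\paragraph{Step 1: comparing $g_A$ and $g_B$.}
Fix $\zeta=u+\ii v$ with $u\ge\sqrt d/M^2$ and $v\ge\sigma$. Let $w=\zeta^2$ and
$y=\im w=2uv$. We claim that
\begin{equation}\label{eq:g}
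|g_A(w)-g_B(w)|\lesssim R:=M^5s|\zeta|/\sqrt d.
\end{equation}
Both $u$ and $v$ are at least $\sqrt d/M^2$, so $y\ge|\zeta|\sqrt d/M^2$. This
implies
\[
y^2/|w|\ge d/M^4\ge C_0,\qquad|w|/y\le R,\qquad R\le y/M\le|w|/M.
\]
Next, $|w-A_i|=|\zeta-a_i||\zeta+a_i|\ge v\max\{a_i,|\zeta|\}$. Therefore
\[
\theta\le\min\Big\{\frac d{v^2},\frac t{v^4}\Big\}\le\frac1{16},\qquad
|g_A(w)|\le\sum_i\Big(1+\frac{|w|}{|w-A_i|}\Big)\le\frac{2d|\zeta|}v\le2M^2|\zeta|^2.
\]
Put $z_A=w+g_A(w)$. Then $\im z_A=(1-\theta)y\ge\frac{15}{16}y\ge2$ and
$|z_A|+d\lesssim M^2|\zeta|^2$. The same bounds hold for $z_B=w+g_B(w)$.

Since $7/8>1/\ee$, Lemmas~\ref{lem:conc} and~\ref{lem:local} show that some
diagram $\lambda$ satisfies both $D(\lambda,\ml(A))\le4\sqrt{d+1}$ and
$|F_\lambda(z_A)-w|\lesssim R$. Choose $\mu$ in the same way for $B$. Then
$D(\lambda,\mu)\lesssim s$, so Lemma~\ref{lem:compare} at $z_B$ gives
\[
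|\Delta|\lesssim\sqrt d\,s\cdot\frac{M|\zeta|}{|\zeta|^2d/M^4}=\frac R{|w|}\le\frac1M.
\]
As $|F_\mu(z_B)-w|\lesssim R$, we conclude that $|F_\lambda(z_B)-w|\lesssim R$.

Thus $F_\lambda$ is within $O(R)=O(y/M)$ of $w$ at both $z_A$ and $z_B$.
By~\eqref{eq:V}, $V_\lambda\le\frac{16}{15}(1+O(1/M))-1\le\frac12$ at both
points. By~\eqref{eq:F} and Cauchy--Schwarz,
\[
|F_\lambda(z_A)-F_\lambda(z_B)|
=|z_A-z_B|\cdot\Big|1+\sum_i\frac{\nu_i}{(z_A-c_i)(z_B-c_i)}\Big|
\ge\frac{|z_A-z_B|}2.
\]
This proves~\eqref{eq:g}. The claim is deterministic, so no union bound over
$\zeta$ is needed.

\paragraph{Step 2: the spectra agree after Cauchy smoothing.}
On the upper half-plane, with principal logarithms, let
\[
H(\zeta)=\sum_i\big[\log(\zeta-a_i)+\log(\zeta+a_i)-\log(\zeta-b_i)-\log(\zeta+b_i)\big].
\]
Then $H'(\zeta)=2(g_A(\zeta^2)-g_B(\zeta^2))/\zeta$. By~\eqref{eq:crude},
$\|a-b\|_1\le6d^{3/2}$, and so
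$|H(u+\ii M\sqrt d)|\le2\|a-b\|_1/(M\sqrt d)\le12d/M$. For $u\ge\sqrt d/M^2$, we
integrate~\eqref{eq:g} along a vertical segment and obtain
\[
|H(u+\ii\sigma)|\lesssim d/M+M^6s\lesssim d/M.
\]
The function $u\mapsto\im H(u+\ii\sigma)$ is odd and $(4d/\sigma)$-Lipschitz, so
it has magnitude at most $4d/M$ when $|u|\le\sqrt d/M^2$. Hence it is $O(d/M)$
for every real $u$.

Let $\rv X_a$ be a uniformly random entry of $(\pm a_1,\dots,\pm a_d)$, and
define $\rv X_b$ likewise. Let $\rv C$ be an independent standard Cauchy
variable. Since $\arg(u+\ii\sigma-x)=\pi\Pr[x+\sigma\rv C>u]$, we have shown that
\begin{equation}\label{eq:cauchy}
\sup_u\big|\Pr[\rv X_a+\sigma\rv C>u]-\Pr[\rv X_b+\sigma\rv C>u]\big|\lesssim1/M.
\end{equation}

\paragraph{Step 3: deconvolution.}
Fix, once and for all, a Schwartz probability density $k$ whose Fourier transform
is supported in $[-1,1]$. Let $\rv Z$ be an independent variable with density
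$k$. Put
\[
x=\tfrac14\log M,\qquad h=\sigma/x\asymp\sigma/L_s,
\qquad\text{so that}\quad1\lesssim d/h^2\lesssim\log^4M.
\]
Define $\phi$ by $\widehat\phi(\xi)=\ee^{x|\xi|}\widehat k(\xi)$. This transform
is Lipschitz and compactly supported, so
\[
\|\phi\|_1\lesssim\|\widehat\phi\|_2+\|\widehat\phi\,'\|_2\lesssim(1+x)\ee^x\le\sqrt M.
\]
Convolving the density of $\sigma\rv C$ with $h^{-1}\phi(\cdot/h)$ gives the
density of $h\rv Z$. By~\eqref{eq:cauchy}, the tail functions of $\rv X_a+h\rv Z$
and $\rv X_b+h\rv Z$ therefore differ everywhere by at most $\eta=m/(2d)$, for
some integer $m$ with $1\le m\lesssim d/\sqrt M$.

\paragraph{Step 4: crowded indices.}
Call $i$ \emph{$a$-crowded} if $m<i\le d-m$ and $a_{i-m}-a_{i+m}\le h$. Let $Q_a$
and $\widetilde Q_a$ be the nonincreasing quantile functions of $\rv X_a$ and
$\rv X_a+h\rv Z$, and let $E_a=|Q_a-\widetilde Q_a|$. Use the same notation for
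$b$. The quantile coupling minimizes the fourth moment of the difference, so
$\int_0^1E_a^4\le h^4\E\rv Z^4\lesssim h^4$, and similarly for $E_b$. Step 3
gives
\[
\widetilde Q_a(p+\eta)\le\widetilde Q_b(p)\le\widetilde Q_a(p-\eta)
\qquad(\eta<p<1-\eta).
\]
For $p\in(\frac{i-1}{2d},\frac i{2d})$ we have $Q_a(p)=a_i$ and $Q_b(p)=b_i$. If
$i$ is $a$-crowded, it follows that for all such $p$,
\[
|a_i-b_i|\le h+E_b(p)+E_a(p-\eta)+E_a(p+\eta).
\]
Take fourth powers, integrate over $p$, and sum over $i$. The $a$-crowded indices
contribute $O(dh^4)$ to $\sum_ie_i^4$. By symmetry, so do the $b$-crowded ones.

\paragraph{Step 5: the other indices.}
Suppose first that $\psi_a(i)\le h$, $\psi_b(i)\le h$ and $f_i\le h^2/\sqrt d$.
Let $r$ be the absolute difference of $\sqrt{\ml_i(A)}$ and $\sqrt{\ml_i(B)}$,
and let $S\ge r$ be their sum. Then
$rS=|\ml_i(A)-\ml_i(B)|\le f_i(S+2\sqrt d)$. Hence $r^2\le f_i(r+2\sqrt d)$, and
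so $r\le f_i+2h$. Lemma~\ref{lem:bias} now gives $e_i\le6h$. These indices also
contribute $O(dh^4)$.

We count the uncrowded indices that fail one of the three conditions. At most
$s^2d/h^4=dM^{-16}(d/h^2)^2$ indices have $f_i>h^2/\sqrt d$. If $\psi_a(i)>h$,
then more than $h^2/2$ of the $a_j$ lie within $2d/h$ of $a_i$, because the
remaining ones contribute at most $h/2$ to $\psi_a(i)$. A family of such points
$a_i$ with pairwise distances above $4d/h$ therefore has at most $2d/h^2$
members. Taking a maximal family, we can cover all such points by
$O((d/h^2)^2)$ intervals of length $h$. Among the indices $i$ with $a_i$ in one
interval, all except the first $m$ and the last $m$ are $a$-crowded. The same
argument applies to $b$.

So only $O(dM^{-1/2}(d/h^2)^2)$ indices remain. By~\eqref{eq:crude}, they
contribute
\[
O\big(dh^4\cdot M^{-1/2}(d/h^2)^4\big)=O\big(dh^4\cdot M^{-1/2}\log^{16}M\big)=O(dh^4).\qedhere
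\]
\end{proof}

\subsubsection{Proofs of the two lemmas}\label{sec:deferred}

\begin{proof}[Proof of Lemma~\ref{lem:local}]
Take $T$ large and draw $\bl^T\sim P_{TA}$. Let a time parameter $\tau$
\emph{decrease} from $T$ to $1$, and remove $\square_i$ from the current diagram
$\bl^\tau$ at rate $\nu_i/\tau$. The total rate is $|\bl^\tau|/\tau$, so the size
undergoes binomial thinning, independently of which rows are chosen. By
Fact~\ref{fact:down}, $\bl^\tau\sim P_{\tau A}$ for every $\tau$. Define
\[
z_\tau=\tau w+g_A(w),\qquad\rv Y_\tau=F_{\bl^\tau}(z_\tau)-\tau w.
\]
Note that $\im z_\tau=(\tau-\theta)y\ge\tau y/2$, and that $y\ge C_0$ because
$|w|\ge y$. We must bound $|\rv Y_1|$.

As $T\to\infty$, we have $\bl^T/T\to A$ in probability, by
Lemmas~\ref{lem:conc} and~\ref{lem:bias}. The second expression in~\eqref{eq:F}
then gives
\[
F_{\bl^T}(z_T)=z_T+d-\sum_i\frac w{w-A_i}+o(1)=Tw+o(1)
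\]
in probability. Fix $T$ so that $|\rv Y_T|\le1$ with probability at least
$15/16$.

Stop the process the first time $|\rv Y_\tau|>C_0|w|/y$. This threshold is at
most $y$. Abbreviate $F=F_{\bl^\tau}(z_\tau)$, $V=V_{\bl^\tau}(z_\tau)$ and
$q_i=(z_\tau-c_i)^2$. Before stopping, \eqref{eq:V} gives
\[
|F|\le2\tau|w|,\qquad
V=\frac{\im\rv Y_\tau+\theta y}{\im z_\tau}\le\frac4\tau,\qquad
|q_i|\ge\frac{\tau^2y^2}4\ge2.
\]
By the first expression in~\eqref{eq:F}, removing $\square_i$ changes $\rv Y$ by
$J_i=F/(q_i-1)$, and $|J_i|\le2|F|/|q_i|\le16|w|/y^2$. By the third expression,
between jumps we have $-\partial_\tau\rv Y_\tau=-w\sum_i\nu_i/q_i$. Since
$J_i=(F+J_i)/q_i$, the total drift per unit decrease of $\tau$ is
\[
\sum_i\nu_i\Big(\frac{J_i}\tau-\frac w{q_i}\Big)
=\frac1\tau\sum_i\frac{\nu_i}{q_i}(\rv Y_\tau+J_i).
\]
Its magnitude is at most $4\tau^{-2}(|\rv Y_\tau|+16|w|/y^2)$. The compensated
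jumps form a martingale whose predictable quadratic variation grows at rate
\[
\sum_i\frac{\nu_i}\tau|J_i|^2\le\frac{4|F|^2}{\tau}\cdot\frac4{\tau^2y^2}\cdot V
\le\frac{256|w|^2}{\tau^2y^2}.
\]
As $\int_1^\infty\tau^{-2}\,d\tau=1$, Doob's maximal inequality shows that the
stopped martingale stays within $64|w|/y$ of zero with probability at least
$15/16$. When both good events hold, Gr\"onwall's inequality gives
\[
|\rv Y_\tau|\le\ee^4\Big(1+\frac{64|w|}y+\frac{64|w|}{y^2}\Big)
\le129\,\ee^4\frac{|w|}y<C_0\frac{|w|}y
\]
up to and including the stopping time. So the process is never stopped, and the
bound holds at $\tau=1$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:compare}]
By~\eqref{eq:F}, each box $(i,j)$ in the symmetric difference of $\lambda$ and
$\mu$ contributes at most $2|z-c|^{-2}$ to $|\Delta|$, where $c=j-i$. We have
$j+d\le|z-c|+|z|+2d$ and $|z-c|\ge\im z$, so
\[
\frac1{|z-c|^2}\le\frac{\sqrt{2|z|+2d}}{(\im z)^2}\cdot\frac1{\sqrt{j+d}}.
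\]
The sum of $1/\sqrt{j+d}$ over these boxes in row $i$ is at most
$2|\sqrt{\lambda_i+d}-\sqrt{\mu_i+d}|$. Summing over $i$ with Cauchy--Schwarz
proves the lemma.
\end{proof}

\section{Spectrum learning by recalibration}

Figure~\ref{fig:alg} describes the algorithm of Theorem~\ref{thm:tool}. The
minimum in its last step exists by continuity and compactness.

\begin{figure}[ht]
\centering
\fbox{\begin{minipage}{0.93\textwidth}
Input: $n$ copies of $\rho$. Set $t=n/2$.
\begin{enumerate}
\item Draw $\rv m\sim\mathrm{Poisson}(t)$. If $\rv m>n$, output any spectrum.
\item Apply weak Schur sampling to $\rv m$ copies, obtaining $\bl$.
\item Output a sorted probability vector $\rv\beta$ that minimizes
$D(\bl,\ml(t\rv\beta))$.
\end{enumerate}
\end{minipage}}
\caption{The recalibrated Keyl--Werner algorithm.}\label{fig:alg}
\end{figure}

\subsection{Proof of the relative error bound}

\begin{proof}[Proof of Theorem~\ref{thm:tool}]
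By a Chernoff bound, $\Pr[\rv m>n]\le\ee^{-n/6}\le\delta/2$. At this cost we may
treat $\bl$ as a sample from $P_{t\alpha}$. Put $s=8\sqrt{d+\log(2/\delta)}$. By
Lemma~\ref{lem:conc}, $D(\bl,\ml(t\alpha))\le s/2$ except with probability
$\delta/2$. In that case the minimality of $\rv\beta$ gives
$D(\ml(t\alpha),\ml(t\rv\beta))\le s$.

We have $(d/s)^2\asymp\min\{d,d^2/\ell\}$ and $\ell\ge1$, so $L_s\asymp L$. Also,
\begin{equation}\label{eq:Nlow}
N\ge d^2/(\eps^2L^4),
\end{equation}
so $t\ge d^2/L_s^4$ when $C$ is large. Apply Theorem~\ref{thm:stab} and divide
its vectors $e,f$ by $\sqrt t$. Then $\sum_if_i^2\le s^2/t$, as claimed, and
\[
\sum_ie_i^4\lesssim\frac{d\sigma^4}{L^4t^2}
\asymp\frac1d\Big(\min\Big\{\frac{d^2}{tL^2},\frac d{\sqrt t\,L^2}\Big\}\Big)^2.
\]
Since $t\ge CN/2$, this sum is at most $\eps^4/d$ when $C$ is large.
\end{proof}

\subsection{From square roots to divergences}\label{sec:pad}

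The KL and $\chi^2$-divergences penalize underestimates heavily, so we add a
little mass to $\rv\beta$. Because the true spectrum is sorted, few coordinates
at each scale can be badly underestimated, and we know which ones they are.

\begin{lemma}[Padding]\label{lem:pad}
Let $0<\tau\le\eps\le1$ and $R=1+\tau^2\log(8d)/\eps^2$. From $\eps,\tau$ and a
sorted probability vector $\beta$, one can compute a sorted probability vector
$\widehat\alpha$ with the following property. Let $\alpha$ be a sorted
probability vector with $\Delta_i:=|\sqrt{\alpha_i}-\sqrt{\beta_i}|\le e_i+f_i$,
where $\sum_ie_i^4\le\eps^4/d$ and $\sum_if_i^2\le\tau^2$. Then
\[
\dchi(\alpha,\widehat\alpha)\lesssim\eps^2+\tau^2R,\qquad
\dKL(\alpha,\widehat\alpha)\lesssim\eps^2+\tau^2\log R.
\]
\end{lemma}

\begin{proof}
Let $m_0=\eps^2/(\tau\sqrt d)$. A \emph{level} is a number $m=2^km_0\le5\tau$,
where $k\ge0$ is an integer. There are $O(\log(8d))$ levels. For each level, let
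$J_m$ consist of the first $\lfloor20\tau^2/m^2\rfloor$ indices with
$\sqrt{\beta_i}<m$, or all of them if there are fewer. Define
\[
q_i=\beta_i+\frac{\eps^2}d+\frac1R\sum_{m:\,i\in J_m}m^2,\qquad Z=\sum_iq_i.
\]
The choice of $R$ gives $Z=1+O(\eps^2)$. We output $\widehat\alpha=\sort(q/Z)$.

By Cauchy--Schwarz, $\sum_i\Delta_i^2\le(\eps+\tau)^2\le4\eps^2$. Since
$\Delta_i\le2\max\{e_i,f_i\}$, we also have
\begin{equation}\label{eq:huber}
\sum_i\min\{\Delta_i^2,\ \Delta_i^4/m_0^2\}\le20\tau^2.
\end{equation}
Call $i$ \emph{small} if $\Delta_i\le4m_0$, and \emph{large} otherwise.
By~\eqref{eq:huber}, $\sum_{\text{small}}\Delta_i^4\lesssim\eps^4/d$ and
$\sum_{\text{large}}\Delta_i^2\le20\tau^2$. For small $i$, we use the bound
$\alpha_i/q_i\le2+2d\Delta_i^2/\eps^2$.

For large $i$, we claim that $\alpha_i/q_i\le16R$. This is clear if
$\alpha_i\le16\beta_i$. Otherwise $\sqrt{\alpha_i}\ge\Delta_i>4m_0$, so some
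$m=2^km_0$ with $k\ge0$ satisfies $2m<\sqrt{\alpha_i}\le4m$, and then
$\sqrt{\beta_i}<m$. Because $\alpha$ is sorted, every $j\le i$ with
$\sqrt{\beta_j}<m$ has $\Delta_j>m$. By~\eqref{eq:huber}, there are at most
$20\tau^2/m^2$ such $j$, and $i$ is one of them. So $m$ is a level and
$i\in J_m$. Thus $q_i\ge m^2/R\ge\alpha_i/(16R)$, proving the claim.

Now we use the elementary inequalities
\[
\frac{(x-q)^2}q\le2(\sqrt x-\sqrt q)^2\Big(1+\frac xq\Big),\qquad
x\log\frac xq-x+q\lesssim(\sqrt x-\sqrt q)^2\log\Big(\ee+\frac xq\Big).
\]
Let $X$ and $Y$ be the sums of the two left sides over the pairs
$(\alpha_i,q_i)$. An index with $\alpha_i\le q_i$ contributes
$O(\Delta_i^2+q_i-\beta_i)$ to each, for a total of $O(\eps^2)$. For the other
indices, $|\sqrt{\alpha_i}-\sqrt{q_i}|\le\Delta_i$. The small ones among them
contribute $O(\sum_{\text{small}}(\Delta_i^2+d\Delta_i^4/\eps^2))=O(\eps^2)$. The
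large ones contribute $O(\tau^2R)$ to $X$ and $O(\tau^2(1+\log R))$ to $Y$.

Finally, $\dchi(\alpha,q/Z)=ZX-(Z-1)^2\le ZX$ and
$\dKL(\alpha,q/Z)=Y+1-Z+\log Z\le Y$. By the rearrangement inequality, sorting
$q/Z$ increases neither divergence.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:main}]
By~\eqref{eq:Nlow}, $\kappa d/\eps^2\lesssim N$. So if $n$ is a large enough
constant times $N+\kappa\ell/\eps^2$, Theorem~\ref{thm:tool} gives
$\sum_ie_i^4\le\eps^4/d$ and $\sum_if_i^2\le\tau^2:=\eps^2/\kappa$, with
probability at least $1-\delta$. Then
$\dTV(\alpha,\rv\beta)\le\dHel(\alpha,\rv\beta)\le2\eps$. For the divergences,
apply Lemma~\ref{lem:pad}, where $R=1+\log(8d)/\kappa$. If
$\kappa=\sqrt{\log(8d)}$, then $\tau^2R\le2\eps^2$. If $\kappa=\log\log(8d)$,
then $\tau^2\log R\lesssim\eps^2$. Dividing $\eps$ by a constant completes the
proof.
\end{proof}

\section{Matching lower bounds}

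Fix an $n$-copy algorithm with the guarantee of Theorem~\ref{thm:main}, where
$\eps\le\eps_0$. In all four cases it achieves total variation error $\eps$. We
will show that $n\gtrsim\kappa\ell/\eps^2$ and that $n\gtrsim N$.

The algorithm distinguishes two spectra at total variation distance more than
$2\eps$, with both error probabilities at most $\delta$. By data processing, two
laws that can be distinguished this well have KL divergence at least
\begin{equation}\label{eq:test}
(1-2\delta)\log\frac{1-\delta}\delta\ge\frac\ell5.
\end{equation}

\subsection{The additive term}\label{sec:additive}

Take the diagonal states with spectra
$(\frac34\pm2\eps,\frac14\mp2\eps,0,\dots,0)$. They are classical distributions
with KL divergence $O(\eps^2)$, so~\eqref{eq:test} gives $n\gtrsim\ell/\eps^2$.
This handles $\kappa=1$, and it handles bounded $d$.

Now let $d$ be large and $\mathrm{dist}\in\{\dKL,\dchi\}$. Put $p=\ell/(4n)$.
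Then $p\lesssim\eps^2$, so $p\le1/2$ if $\eps_0$ is small. Let
$G=\lfloor\log_2(d-1)\rfloor$. For $J=2,4,\dots,2^G$, consider the diagonal state
$\rho_J$ with spectrum
\[
\alpha^{(J)}=(1-p,\underbrace{p/J,\dots,p/J}_{J},0,\dots,0).
\]
Since $(1-p)^n\ge\sqrt\delta$, we have
$\rho_J^{\otimes n}\succeq\sqrt\delta\,|1\rangle\langle1|^{\otimes n}$. So on the
input $|1\rangle\langle1|^{\otimes n}$, the output is accurate for $\alpha^{(J)}$
with probability at least $1-\sqrt\delta>0.4$. Hence some single output $q$ is
accurate for at least $0.4G$ values of $J$.

Accuracy implies Hellinger error at most $\eps$, so
$1-q_1\le(\sqrt p+\eps)^2\lesssim\eps^2$. The blocks $\{J/2+2,\dots,J+1\}$ are
disjoint. So for one accurate value of $J$, the block has $q$-mass
$Q\lesssim\eps^2/G$, while its $\alpha^{(J)}$-mass is $p/2$. Merging the
coordinates of this block gives
\[
\dchi(\alpha^{(J)},q)\ge\frac{p^2}{4Q}-p,\qquad
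\dKL(\alpha^{(J)},q)\ge\frac p2\log\frac p{2\ee Q}.
\]
If $\dchi\le\eps^2$, it follows that $p\lesssim\eps^2/\sqrt G$. If
$\dKL\le\eps^2$, then either $p\le\eps^2/\sqrt G$ or the logarithm is at least
$\frac12\log G-O(1)$. In both cases $p\lesssim\eps^2/\log G$. Thus
$n\gtrsim\kappa\ell/\eps^2$.

\subsection{The main term}

For bounded $d$ we have $N\lesssim\ell/\eps^2$, so we assume that $d$ is large.
We use three lemmas, proved in Section~\ref{sec:deferred2}. The first two are
versions of the moment matching and the one-direction encoding in Wang's lower
bound~\cite{Wan26}. The third lets us pass to fixed spectra.

\begin{lemma}[Matching moments]\label{lem:prior}
There are universal $c,C'>0$ such that the following holds for all integers
$K\ge1$ and all $0<\eta\le c$. There are random variables
$\rv X_0,\rv X_1\ge1/2$ with mean $1$, with the same first $K$ moments, and at
Wasserstein distance $W_1(\rv X_0,\rv X_1)\ge\eta$, such that
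$|\rv X_j-1|\le\omega:=C'(\eta K+\eta^2K^2)$.
\end{lemma}

\begin{lemma}[One spike]\label{lem:spike}
Let $b>0$. Let $\rv x_0,\rv x_1\ge-b$ have the same first $K$ moments, with
$\rv x_j^2\le br/4$. Then the two mixtures $\E\,P_{(b+\rv x_j,b,\dots,b)}$ in
dimension $r$ are within total variation distance $2^{-K}$.
\end{lemma}

\begin{lemma}[The likelihood ratio is Lipschitz]\label{lem:lip}
Suppose $|A^0|=|A^1|$ and all entries of $A^0,A^1$ lie in $[u,\ee^\gamma u]$ for
some $u>0$. Let $\Phi=\log(P_{A^0}/P_{A^1})$ and $\varphi(A)=\E_{P_A}\Phi$. Then
for all $A,A'\in\R^d_{\ge0}$,
\[
|\varphi(A)-\varphi(A')|\le\gamma\|A-A'\|_1,\qquad
\mathbf{Var}_{P_A}[\Phi]\le\gamma^2|A|.
\]
\end{lemma}

\begin{proof}[Proof that $n\gtrsim N$]
The average of $(\rv U\rho\rv U^\dagger)^{\otimes n}$ over Haar-random $\rv U$
can be prepared from a sample of $\SW^n(\alpha)$. So we may assume that the
algorithm sees only such a sample.

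\paragraph{The two spectra.}
Apply Lemma~\ref{lem:prior} with $\eta=15\eps$ and $K=\lceil C_1L\rceil$, where
$C_1$ is a large constant. Set
\[
t=\frac{d^2}{8\omega^2}\asymp N,\qquad b=\frac td,\qquad m=\lfloor d/2\rfloor.
\]
Since $\omega\lesssim\eps\log^2d$, we have $\omega/\sqrt d=o(\eps)$ and
$t\to\infty$. Here and below, $o(\cdot)$ refers to $d\to\infty$, uniformly in
$\eps$ and $\delta$. Suppose for a contradiction that $n\le t/2$.

For $j=0,1$, let $\rv c^j\in\R^d$ have $m$ independent entries distributed as
$\rv X_j/d$, and all other entries equal to $1/d$. Then
$\alpha^j=\E\sort(\rv c^j)$ is a sorted probability vector. Let $\rv n(x)$ count
the entries of $\rv c^j$ above $x$, and let $\rv n'$ be an independent copy of
$\rv n$. Jensen's inequality gives
\begin{equation}\label{eq:sort}
\E\|\sort(\rv c^j)-\alpha^j\|_1\le\int\E|\rv n(x)-\rv n'(x)|\,dx
\le\frac{2\omega}d\sqrt{\frac m2}\le\frac\omega{\sqrt d}.
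\end{equation}
Testing against a $1$-Lipschitz function shows that
$\E\|\sort(\rv c^0)-\sort(\rv c^1)\|_1\ge m\eta/d\ge5\eps$. Therefore
$\|\alpha^0-\alpha^1\|_1\ge4.5\eps$ for large $d$.

\paragraph{The hybrid argument.}
Turn $t\rv c^0$ into $t\rv c^1$ one entry at a time. In one step, condition on
the other entries, and let $R_0,R_1$ be the laws of the diagram before and after
the step. Apply Lemma~\ref{lem:spike} to the active entry together with the
$d-m$ entries equal to $b$. This is allowed because $(b\omega)^2=bd/8$. Then add
the remaining entries using Fact~\ref{fact:up}. We obtain
\begin{equation}\label{eq:step}
\dTV(R_0,R_1)\le2^{-K}.
\end{equation}

\paragraph{Case 1: $\ell<d^{7/4}$.}
Here $L\asymp\log d$, and the bound is Wang's~\cite[Theorem 5.15]{Wan26}. We give
the argument for completeness. By~\eqref{eq:step}, the mixtures
$\E P_{t\rv c^0}$ and $\E P_{t\rv c^1}$ are within total variation distance
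$d2^{-K}=o(1)$. With probability $1-o(1)$, a sample from either has at least $n$
boxes. Fact~\ref{fact:down} then converts it to a sample of
$\SW^n(\rv c^j/|\rv c^j|)$. By~\eqref{eq:sort}, the sorted version of this
spectrum is within $\ell_1$-distance $\eps/10$ of $\alpha^j$ with probability
$1-o(1)$. So the algorithm identifies $j$ with probability at least $2/3-o(1)$, a
contradiction.

\paragraph{Case 2: $\ell\ge d^{7/4}$.}
Let $A^j=t\alpha^j$. The entries of both vectors are at least $b/2$ and lie
within $b\omega$ of $b$, so Lemma~\ref{lem:lip} applies with $\gamma=4\omega$.
The function $\varphi$ is symmetric, so~\eqref{eq:sort} gives
\[
|\varphi(A^j)-\E\varphi(t\rv c^j)|\le\gamma t\omega/\sqrt d=d^{3/2}/2.
\]
Consider one hybrid step, and let $A$ be the conditioned vector with the active
entry set to $b$. By both parts of Lemma~\ref{lem:lip},
\[
\E_{R_j}(\Phi-\varphi(A))^2\le\gamma^2(|A|+b^2\omega^2)=\gamma^2(|A|+t/8).
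\]
Cauchy--Schwarz and~\eqref{eq:step} now give
\[
|\E_{R_0}\Phi-\E_{R_1}\Phi|
\le\sum_\lambda|R_0(\lambda)-R_1(\lambda)|\,|\Phi(\lambda)-\varphi(A)|
\lesssim2^{-K/2}\gamma\sqrt{|A|+t}.
\]
Over the conditioning, $|A|$ has mean $t$, and $\gamma\sqrt t=\sqrt2\,d$. We sum
over the $m$ steps and use $\varphi(A^1)=-\dKL(P_{A^1},P_{A^0})\le0$. This gives
\[
\dKL(P_{A^0},P_{A^1})\le\varphi(A^0)-\varphi(A^1)\lesssim d^22^{-K/2}+d^{3/2},
\]
with an implied constant that does not depend on $C_1$. We have $L\ge1$,
$\ee^{-L}\le\ell/d^2$ and $\ell\ge d^{7/4}$. So this divergence is at most
$\ell/20$ when $C_1$ and $d$ are large.

On the other hand, it equals $\E\,\dKL(\SW^{\rv k}(\alpha^0),\SW^{\rv k}(\alpha^1))$
for $\rv k\sim\mathrm{Poisson}(t)$. By Fact~\ref{fact:down} and~\eqref{eq:test},
the divergence inside the expectation is at least $\ell/5$ whenever
$\rv k\ge n$. That event has probability at least $1/2$, so the expectation is at
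least $\ell/10$. This is a contradiction.
\end{proof}

Together with Section~\ref{sec:additive}, this proves the lower bound in
Theorem~\ref{thm:main}.

\subsubsection{Proofs of the three lemmas}\label{sec:deferred2}

\begin{proof}[Proof of Lemma~\ref{lem:prior}]
For an integer $1\le J\le K$, let
$W(\theta)=(\sin(J\theta/2)/\sin(\theta/2))^4$ be the Jackson kernel. It is a
trigonometric polynomial of degree $2J-2$. Its average over the circle is
$\asymp J^3$, and the average of $W(\theta)\sin^2(\theta/2)$ is $J/2$.

For $j=0,1$, let $\Gamma_j$ be the grid of $8K$ points $\pi(2k+j)/(8K)$ modulo
$2\pi$. Draw $\rv\theta_j\in\Gamma_j$ with probability proportional to $W$, and
put $\rv Y_j=\sin^2(\rv\theta_j/2)/\E\sin^2(\rv\theta_j/2)$. Each grid averages
trigonometric polynomials of degree below $8K$ exactly. So the two normalizing
constants are equal and $\asymp J^{-2}$, and $\rv Y_0,\rv Y_1$ have the same
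first $K$ moments. Also $0\le\rv Y_j\lesssim J^2$.

The interval $[\frac\pi{4J},\frac\pi{2J}]$ contains at least $\lfloor K/J\rfloor$
points of $\Gamma_0$, and $W\gtrsim J^4$ there. So $\rv\theta_0$ falls in it with
probability $\Omega(1)$. For such a point $\theta$ and any
$\theta'\in\Gamma_1\cap[0,\pi]$,
\[
\Big|\sin^2\frac\theta2-\sin^2\frac{\theta'}2\Big|
=\Big|\sin\frac{\theta+\theta'}2\,\sin\frac{\theta-\theta'}2\Big|\gtrsim\frac1{JK}.
\]
Thus, with constant probability, $\rv Y_0$ is $\Omega(J/K)$ away from the support
of $\rv Y_1$. So $W_1(\rv Y_0,\rv Y_1)\ge2cJ/K$ for a universal $c>0$.

Take $J=\lceil\eta K/c\rceil\le K$ and $\xi=\eta K/(2cJ)\le1/2$, and let
$\rv X_j=1+\xi(\rv Y_j-1)$. Then $\rv X_j\ge1/2$, $W_1(\rv X_0,\rv X_1)\ge\eta$,
and $|\rv X_j-1|\lesssim\xi J^2\lesssim\eta K+\eta^2K^2$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:spike}]
Write $P_x=P_{(b+x,b,\dots,b)}$. By~\eqref{eq:law} and the first identity in
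Fact~\ref{fact:HCIZ},
\[
\sum_\lambda\frac{P_x(\lambda)P_{x'}(\lambda)}{P_0(\lambda)}
=\E\exp\Big(\frac{xx'}b|\rv U_{11}|^2\Big)
=\sum_{k\ge0}\frac{(xx'/b)^k}{r(r+1)\cdots(r+k-1)}.
\]
By Cauchy--Schwarz, the squared $\ell_1$-distance between the mixtures is at most
\[
\sum_\lambda\frac{(\E P_{\rv x_0}(\lambda)-\E P_{\rv x_1}(\lambda))^2}{P_0(\lambda)}
\le\sum_{k>K}\frac{(\E\rv x_0^k-\E\rv x_1^k)^2}{(br)^k}
\le4\sum_{k>K}4^{-k}\le4^{1-K}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:lip}]
Let $\lambda$ be the RSK shape of a word over $[d]$, and let $\mu$ be the shape
after one letter is inserted anywhere. By Greene's theorem, each partial sum of
the rows increases by $0$ or $1$. So in the majorization order,
\[
\lambda^++\square_d\preceq\mu^+\preceq\lambda^++\square_1.
\]
As observed by Sra~\cite{Sra16}, the function $I_j(y)=I(\log A^j,y)$ is symmetric
and convex, and hence monotone in this order. Adding a unit vector to $y$
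multiplies its integrand by a number in $[u,\ee^\gamma u]$. Therefore
$I_j(\mu^+)/I_j(\lambda^+)\in[u,\ee^\gamma u]$ for $j=0,1$. By
Fact~\ref{fact:HCIZ}, $\Phi(\lambda)$ equals
$\log(I_0(\lambda^+)/I_1(\lambda^+))$ plus a constant. So
$|\Phi(\mu)-\Phi(\lambda)|\le\gamma$.

The Poisson words with rates $A$ and $A'$ can be coupled so that they differ by
$\|A-A'\|_1$ insertions and deletions in expectation. This gives the first claim.
The Poincar\'e inequality for Poisson processes~\cite[Theorem 18.7]{LP17} bounds
the variance of a square-integrable functional by the expected squared change
caused by adding one point, integrated against the intensity. Here that bound is
at most $\gamma^2|A|$.
\end{proof}

\end{document}
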